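\documentclass[preprint,10pt]{elsarticle}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\FF}{\mathbb F}
\newcommand{\KK}{\mathbb K}
\newcommand{\QQ}{\mathbb Q}
\newcommand{\OO}{\mathcal O}
\newcommand{\LL}{\mathcal L}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\ind}{ind}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\begin{document}

\begin{frontmatter}

\title{Symmetric pencils congruent to block Kronecker pencils}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Fa\ss bender, P\'erez and Shayanfar used symmetric block Kronecker pencils to linearize symmetric matrix polynomials over an arbitrary field. We ask which symmetric pencils arise in this way, up to congruence over that field. All fields have characteristic different from two. Over an infinite field, a symmetric pencil of size $n(2s+1)$ whose nullity is not $n-2$ is congruent to a symmetric block Kronecker pencil with $n\times n$ blocks if and only if its minimal indices are at least $s$ and each of its values, over every extension field and at infinity, contains $sn$ hyperbolic planes. The restriction on the nullity cannot be dropped over $\QQ$. For $n\neq2$, a similar criterion holds for the modified pencils associated with even degrees. Over a $p$-adic field, all symmetric pencils of size $n(2s+1)$ with simple eigenvalues have a block Kronecker form precisely when $n\geq7$. Finally, for a pencil of size at least $2k+3$ with simple eigenvalues, we prove that the variety of subspaces giving a $k\times k$ zero diagonal block is unirational as soon as it has a rational point. This extends a theorem of Ji and Suzuki on intersections of two quadrics.
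\end{abstract}

\end{frontmatter}

\section{Introduction}\label{sec:intro}

Let $\FF$ be a field of characteristic different from two, and let
\begin{equation}\label{eq:poly}
P(\lambda)=\sum_{i=0}^dP_i\lambda^i,\qquad P_i=P_i^T\in\FF^{n\times n},
\end{equation}
be a symmetric matrix polynomial of grade $d$, that is, of degree at most $d$. For odd $d=2s+1$, Fa\ss bender, P\'erez and Shayanfar \cite{FPS} constructed a family of symmetric strong linearizations of $P(\lambda)$, the \emph{symmetric block Kronecker pencils}, within the framework of \cite{DLPV}. For even $d$ and nonsingular $P_d$ they constructed a \emph{modified} family. They observed that many known symmetric linearizations become members of these families after a permutation. This comparison was continued for Fiedler-like pencils in \cite{BMPSV}.

Permutations are special congruences, so it is natural to ask how much the families contain when all congruences are allowed:
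\begin{quote}
\emph{Which symmetric pencils are congruent over $\FF$ to a (modified) symmetric block Kronecker pencil with blocks of a given size?}
\end{quote}
In other words, we ask when the symmetric linearization process can be reversed. Over a general field the eigenstructure does not decide this, and over $\QQ$ it does not help to know also the congruence class over $\mathbb R$ (Example \ref{ex:small}).

Two lines of earlier work are close to this question. The first belongs to the theory of matrix polynomials. Unstructured polynomials with prescribed degree and eigenstructure were constructed over infinite fields in \cite{DDV}, and alternating and palindromic ones were studied over algebraically closed fields in \cite{BM}. Over $\mathbb R$ and $\mathbb C$, small symmetric perturbations of a symmetric block Kronecker pencil can be returned to that form by congruence \cite{DPV}.

The second belongs to the theory of quadratic forms. A symmetric block Kronecker pencil has a zero diagonal block of order $sn$. By Amer's theorem \cite{Amer}, a symmetric pencil acquires such a block under a constant congruence if and only if it does so under a congruence over $\FF(\lambda)$. This does not determine the off-diagonal block, which must consist of $n$ \emph{equal} Kronecker blocks. The passage from the pencil to the polynomial is a hyperbolic reduction, and the equivalence relation generated by such reductions was described by Kuznetsov \cite{Kuz}. Borodzik and Friedl \cite{BF} found the smallest size of a Hermitian matrix over $\mathbb R[t,t^{-1}]$ presenting the linking form of a knot, with no bound on its degree. Ji and Suzuki \cite{JS} studied the varieties of linear spaces on a smooth intersection of two quadrics. For non-maximal linear spaces, they proved that a rational point implies unirationality in the case of lines, and in all dimensions when the field is $\mathbb R$.

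Our results are the following.
\begin{itemize}
\item[(i)] Over every infinite field, Witt indices and minimal indices answer the question for odd grades, provided that the nullity of the pencil is not $n-2$ (Theorem \ref{thm:odd}). This exception is necessary over $\QQ$ (Example \ref{ex:Fermat}).
\item[(ii)] Over every infinite field and for $n\ne2$, Witt indices answer it for even degrees, with a prescribed nonsingular leading coefficient (Theorem \ref{thm:even}). Under an isotropy hypothesis, both criteria hold over all fields with more than three elements.
\item[(iii)] Over a $p$-adic field, all symmetric pencils of size $n(2s+1)$ with simple eigenvalues have a block Kronecker form if and only if $n\geq7$ (Theorem \ref{thm:padic}).
\item[(iv)] The unirationality criterion of Ji and Suzuki holds for non-maximal linear spaces of every dimension, over every field of characteristic different from two (Theorem \ref{thm:unirational}).
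\end{itemize}
The main step towards (i) and (ii) is to balance the degrees of the entries of a symmetric matrix polynomial without changing its local congruence classes. For this we use two classical tools, Kneser's neighboring lattices \cite{Kneser} and Eichler's transformations \cite{Eichler}.

Section \ref{sec:basic} fixes the notation and collects the required background, and Section \ref{sec:balance} proves the balancing theorem. Odd grades are treated in Section \ref{sec:odd} and even degrees in Section \ref{sec:even}. Section \ref{sec:param} is devoted to unirationality, and Section \ref{sec:concl} contains our conclusions.

\section{Notation and auxiliary results}\label{sec:basic}

For symmetric matrices over a commutative ring $\mathcal R$, we write $S\cong_{\mathcal R}S'$ if $S'=G^TSG$ with $G$ invertible over $\mathcal R$. We set
\[
H_k:=\begin{bmatrix}0&I_k\\ I_k&0\end{bmatrix}.
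\]
Over a field, the \emph{Witt index} $\ind(S)$ is the largest $k$ such that $S\cong H_k\oplus S'$ for some $S'$. Thus the kernel of $S$ does not contribute to it. A nonzero vector $v$ is \emph{isotropic} if $v^TSv=0$, and $S$ is isotropic if it has such a vector. A subspace is \emph{totally isotropic} if the form vanishes on it. We use freely Witt's cancellation theorem and the relation $cH_k\cong H_k$ for $c\neq0$ \cite[Chapter I]{Lam}.

Let $\KK:=\FF(\lambda)$. A \emph{place} $x$ is either a monic irreducible polynomial $\pi$ or $\infty$. The corresponding complete valuation ring and its field of fractions are denoted by $\OO_x$ and $\KK_x$. In particular, $\OO_\infty=\FF[[\lambda^{-1}]]$. The degree of a rational function is the degree of its numerator minus that of its denominator.

For a pencil $\LL(\lambda)=\lambda B+A$ we put $\LL(\infty):=B$. Its \emph{nullity} is the dimension of its kernel over $\KK$, and its eigenvalues are the points where the kernel is larger. We say that it has \emph{simple eigenvalues} if the form $\det(\alpha B+\beta A)$ is nonzero and has no repeated factor over $\overline\FF$.

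Our criteria are expressed through the following invariants.

\begin{definition}
For a symmetric matrix polynomial $S(\lambda)$, let $\omega_0(S)$ be the minimum of $\ind(S(x))$ over all elements $x$ of all extension fields of $\FF$. For a symmetric pencil $\LL=\lambda B+A$, let $\omega(\LL):=\min\{\omega_0(\LL),\ind(B)\}$.
\end{definition}

The Witt index cannot decrease when the field is extended. Hence $\omega_0(S)$ is the minimum of the index $\ind_\KK(S)$ over $\KK$ and the indices of the matrices $S\bmod\pi$ over the fields $\FF[\lambda]/(\pi)$.

\begin{lemma}\label{lem:local}
Let $x$ be a place, let $\tau$ generate the maximal ideal of $\OO_x$, and let $S$ be a symmetric $m\times m$ matrix over $\OO_x$ with reduction $\overline S$ modulo $\tau$.
\begin{itemize}
\item[\rm(a)] An isotropic vector of $\overline S$ outside its kernel lifts to the first vector of a pair with Gram matrix $H_1$, and this pair spans an orthogonal summand of $\OO_x^m$. In particular, $\ind(\overline S)\geq k$ implies $S\cong_{\OO_x}H_k\oplus S'$ for some $S'$.
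\item[\rm(b)] If $\overline S$ is nonsingular, its congruence class determines that of $S$ over $\OO_x$. If $\overline S$ is anisotropic, then so is $S$ over $\KK_x$.
\item[\rm(c)] If $\tau^2$ does not divide $\det S$, then $\ind(\overline S)\geq\ind_{\KK_x}(S)$.
\end{itemize}
\end{lemma}

\begin{proof}
Parts (a) and (b) are standard consequences of Hensel's lemma; see \cite[Chapter VI]{Lam} and \cite{OMeara}. For (c), a totally isotropic subspace of $\KK_x^m$ of dimension $k$ meets $\OO_x^m$ in a direct summand of rank $k$. Suppose that a vector of this summand reduces to a nonzero vector of $\ker\overline S$, and take it as the first basis vector. Then the first row and column of $S$ are divisible by $\tau$ and their common entry is zero, so $\tau^2$ divides $\det S$. Therefore the reduced summand meets $\ker\overline S$ trivially, which gives $\ind(\overline S)\geq k$.
\end{proof}

For regular symmetric matrix polynomials, we write $S\sim S'$ if for every $\pi$ there are symmetric matrices $U,U'$, invertible over $\OO_\pi$, such that $S\oplus U\cong_{\OO_\pi}S'\oplus U'$. This is an equivalence relation, and it preserves the determinant up to a nonzero constant. The next lemma is a form of the classical description of pairs of quadratic forms by torsion modules \cite{Waterhouse}.

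\begin{lemma}\label{lem:linking}
Let $R$ and $R'$ be regular symmetric $m\times m$ pencils with $R\sim R'$. If the leading coefficient of $R$ is nonsingular, then $R\cong_\FF R'$.
\end{lemma}

\begin{proof}
Both determinants have degree $m$, so both leading coefficients are nonsingular. Endow $\FF[\lambda]^m/R\,\FF[\lambda]^m$ with the pairing $u^TR^{-1}v\in\KK/\FF[\lambda]$. This module is the orthogonal sum of its primary parts $\OO_\pi^m/R\,\OO_\pi^m$. Up to isometry, such a part is unchanged by congruence over $\OO_\pi$ and by adding an invertible summand to $R$. Hence the modules of $R$ and $R'$ are isometric.

In both modules every class has a unique constant representative. The isometry is therefore given by a nonsingular $G\in\FF^{m\times m}$ such that $G^TR'^{-1}G-R^{-1}$ is a polynomial. This difference vanishes at infinity, so it is zero, and $R'=GRG^T$.
\end{proof}

As in \cite{FPS}, we use the matrices
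\[
L_k(\lambda):=\begin{bmatrix}-1&\lambda\\&\ddots&\ddots\\&&-1&\lambda\end{bmatrix}\in\FF[\lambda]^{k\times(k+1)},
\qquad
\Lambda_k(\lambda):=\begin{bmatrix}\lambda^k&\cdots&\lambda&1\end{bmatrix}^T,
\]
and we refer to that paper for minimal bases and minimal indices. We need three known theorems. The first is Kronecker's decomposition under congruence.

\begin{theorem}[\cite{Waterhouse}]\label{thm:Kronecker}
A symmetric pencil with right minimal indices $\epsilon_1,\dots,\epsilon_r$ is congruent over $\FF$ to
\[
R(\lambda)\oplus\bigoplus_{j=1}^r\begin{bmatrix}0&L_{\epsilon_j}(\lambda)^T\\L_{\epsilon_j}(\lambda)&0\end{bmatrix},
\]
where $R(\lambda)$ is a regular symmetric pencil.
\end{theorem}

\begin{theorem}[{\cite[Section 6]{DDMV}}]\label{thm:dual}
Let $b_1,\dots,b_\rho$ and $\eta_1,\dots,\eta_r$ be lists of nonnegative integers with equal sums. Then there is a minimal basis $N(\lambda)\in\FF[\lambda]^{\rho\times(\rho+r)}$ with row degrees $b_i$ and right minimal indices $\eta_j$.
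\end{theorem}

A \emph{lattice family} $E$ in $\KK^\rho$ consists of an $\OO_x$-lattice $E_x\subset\KK_x^\rho$ of rank $\rho$ for each place $x$, with $E_x=\OO_x^\rho$ for all but finitely many $x$. The third theorem is the splitting of vector bundles on the projective line, stated in this language.

\begin{theorem}[\cite{HM} and {\cite[\S81]{OMeara}}]\label{thm:split}
For every lattice family $E$ there are a basis $e_1,\dots,e_\rho$ of $\KK^\rho$ and integers $b_1,\dots,b_\rho$ such that the vectors $e_l$ form a basis of every $E_\pi$ and the vectors $\lambda^{b_l}e_l$ form a basis of $E_\infty$.
\end{theorem}

\section{Symmetric matrix polynomials with balanced degrees}\label{sec:balance}

In this section we remove hyperbolic planes from a symmetric matrix polynomial while controlling the degrees of what remains. We first need isotropic vectors that avoid two hyperplanes.

\begin{lemma}\label{lem:avoid}
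Let $\beta$ be a nonsingular isotropic symmetric bilinear form of dimension $\rho$ over a field of characteristic different from two with more than three elements. Let $a,b$ be nonzero vectors. If $\rho\geq3$, or if $\beta(a,b)=0$, then some isotropic vector $w$ satisfies $\beta(a,w)\beta(b,w)\neq0$.
\end{lemma}

\begin{proof}
Let $w_0,w_1$ have Gram matrix $H_1$. If $\rho=2$ and neither of them works, then one of $a,b$ is a multiple of $w_0$ and the other is a multiple of $w_1$, so $\beta(a,b)\ne0$.

If $\rho\geq3$, let $y$ range over the orthogonal complement of $w_0,w_1$. The vectors $w(y)=w_0+y-\frac12\beta(y,y)w_1$ are isotropic. Both $\beta(a,w(y))$ and $\beta(b,w(y))$ are nonzero polynomials in $y$ of degree at most two. Since the field has at least five elements, their product takes a nonzero value.
\end{proof}

Theorem \ref{thm:balance} is the tool from which both of our criteria follow.

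\begin{theorem}\label{thm:balance}
Let $S(\lambda)$ be a regular symmetric matrix polynomial of size $2k+\rho$ with $\rho\geq1$, let $D\in\FF^{\rho\times\rho}$ be symmetric and nonsingular, and let $d\geq1$. Suppose that
\[
\omega_0(S)\geq k,\qquad S\cong_{\KK_\infty}H_k\oplus\lambda^dD,\qquad \deg\det S\leq\rho d.
\]
Suppose also that $\FF$ is infinite and $\rho\neq2$, or that $|\FF|>3$ and $D$ is isotropic. Then there are a symmetric $\rho\times\rho$ matrix polynomial $Q\sim S$ and integers $b_1,\dots,b_\rho\geq0$ such that
\begin{equation}\label{eq:weights}
\deg Q_{ij}\leq d-b_i-b_j,\qquad 2\sum_{i=1}^\rho b_i=\rho d-\deg\det S,
\end{equation}
and the value at infinity of the matrix $[\lambda^{b_i+b_j-d}Q_{ij}]$ is congruent to $D$.
\end{theorem}

\begin{proof}
Write $S\cong_\KK H_k\oplus T$ with $T$ diagonal and polynomial, and put $q(u,v):=u^TTv$. Call a lattice family $E$ \emph{admissible} if the Gram matrices $G_x$ of $q$ on the lattices $E_x$ satisfy
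\[
H_k\oplus G_\pi\cong_{\OO_\pi}S\quad\text{for all }\pi,\qquad \lambda^{-d}G_\infty\cong_{\OO_\infty}D.
\]
Admissible families exist. For all but finitely many $\pi$, the congruence between $S$ and $H_k\oplus T$ is invertible over $\OO_\pi$, and we take $E_\pi=\OO_\pi^\rho$. For any other $\pi$, Lemma \ref{lem:local}(a) gives $S\cong_{\OO_\pi}H_k\oplus G_\pi$. Then $G_\pi\cong_{\KK_\pi}T$ by cancellation, so $G_\pi$ is the Gram matrix of a lattice. At infinity, cancellation gives $\lambda^dD\cong_{\KK_\infty}T$.

Given an admissible family, take $e_l$ and $b_l$ from Theorem \ref{thm:split} and set $Q_{ij}:=q(e_i,e_j)$. These entries have no finite poles, and $Q\sim S$. The matrix $[\lambda^{b_i+b_j-d}Q_{ij}]$ is congruent to $D$ over $\OO_\infty$. Its entries and its determinant give \eqref{eq:weights}. It remains to choose the family so that all $b_l\geq0$.

To this end, consider the finite-dimensional $\FF$-space
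\begin{align*}
\Gamma(E)&:=\{v\in\KK^\rho:\ v\in E_\pi\text{ for all }\pi,\ v\in\lambda^{-1}E_\infty\}\\
&\phantom{:}=\Big\{\sum_l v_le_l:\ v_l\in\FF[\lambda],\ \deg v_l<b_l\Big\}.
\end{align*}
Choose an admissible $E$ for which $\dim\Gamma(E)$ is minimal, and suppose that $b_j<0$ for some $j$. Since $\sum b_l\geq0$, there is an $i$ with $b_i>0$. In particular, $\rho\geq2$. We obtain a contradiction in each of two cases.

\smallskip
\emph{Case 1: $D$ is isotropic.} Put $\beta:=\lambda^{-d}q$ and $f_l:=\lambda^{b_l}e_l$, and use bars for reduction to $\overline E:=E_\infty/\lambda^{-1}E_\infty$. The form $\overline\beta$ is nonsingular and isotropic. The $j$th coordinate with respect to the basis $(\overline f_l)$ is given by pairing with a nonzero vector orthogonal to $\overline f_i$. By Lemma \ref{lem:avoid}, there is an isotropic $\overline w$ with nonzero $j$th coordinate and $\overline\beta(\overline f_i,\overline w)\neq0$.

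By Lemma \ref{lem:local}(a), we can write $E_\infty=\OO_\infty w\oplus\OO_\infty w'\oplus U$, where $w$ lifts $\overline w$, the pair $w,w'$ has Gram matrix $H_1$ for $\beta$, and $U$ is orthogonal to this pair. Replace $E_\infty$ by
\[
E'_\infty:=\OO_\infty\lambda w\oplus\OO_\infty\lambda^{-1}w'\oplus U.
\]
The Gram matrix is unchanged, so the new family $E'$ is admissible.

Let $v=\sum v_le_l\in\Gamma(E')$. Then $v\in\OO_\infty w+\lambda^{-1}E_\infty\subset E_\infty$. Hence the polynomial $v_j$ has degree at most $b_j<0$, so it is zero. Thus $\overline v$ is a multiple of $\overline w$ with zero $j$th coordinate, which forces $\overline v=0$. This proves $\Gamma(E')\subset\Gamma(E)$.

On the other hand, $\lambda^{-1}f_i\in\Gamma(E)$. This vector is not in $\Gamma(E')$, because $\beta(f_i,w)$ is a unit while $\beta(E_\infty',w)=\lambda^{-1}\OO_\infty$. The inclusion is therefore strict, contradicting minimality.

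\smallskip
\emph{Case 2: $D$ is anisotropic.} Now $\FF$ is infinite and $\rho\geq3$. Let $z\in\KK^\rho$ be such that $q(z,\cdot)$ is the $j$th coordinate with respect to $(e_l)$. The vectors $z$ and $e_i$ are orthogonal, and $q$ is anisotropic by Lemma \ref{lem:local}(b). Hence they are linearly independent.

There is a place $\pi$ such that $q$ is isotropic over $\KK_\pi$. Indeed, put $g:=-T_{11}T_{22}$ and let $\pi$ divide the nonconstant polynomial $(1+\lambda g)^2-g$. Then $\pi$ does not divide $g$, and $g$ is a square modulo $\pi$. So $g$ is a square in $\KK_\pi$, and $\diag(T_{11},T_{22})$ is isotropic there.

Apply Lemma \ref{lem:avoid} over $\KK_\pi$ to $e_i$ and to a nonzero vector orthogonal to both $e_i$ and $z$. We obtain an isotropic $w$ outside the span of $e_i,z$ with $q(e_i,w)\neq0$. The vector $p:=q(e_i,w)z-q(z,w)e_i$ is then linearly independent of $w$. Hence there is $y\in\KK_\pi^\rho$ with $q(w,y)=0$ and $q(p,y)=\lambda^{\deg\pi-1}/\pi$. Define
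\[
Zv:=q(v,w)y-q(v,y)w .
\]
Then $Z$ is skew-adjoint for $q$, $Z^3=0$, and
\begin{equation}\label{eq:polar}
q(z,Ze_i)=q(p,y)=\lambda^{\deg\pi-1}/\pi .
\end{equation}
For $\xi\in\FF$, the Eichler transformation $g_\xi:=I+\xi Z+\frac12\xi^2Z^2$ is an isometry with inverse $g_{-\xi}$. Replacing $E_\pi$ by $g_{-\xi}E_\pi$ thus gives an admissible family $E^\xi$.

Choose $a\geq0$ such that $Z$ and $Z^2$ map $E_\pi$ into $\pi^{-a}E_\pi$, and let
\[
\Omega:=\Big\{\sum_lv_le_l:\ \pi^av_l\in\FF[\lambda],\ \deg v_l<b_l\Big\}.
\]
This space has finite dimension over $\FF$, and $\Gamma(E^\xi)$ is the kernel of the $\FF$-linear map
\[
\Phi(\xi)=\Phi_0+\xi\Phi_1+\xi^2\Phi_2:\ \Omega\longrightarrow\KK_\pi^\rho/E_\pi,\qquad v\longmapsto g_\xi v .
\]
We have $e_i\in\Omega$ and $\Phi_0e_i=0$. We claim that $\Phi_1e_i\notin\Phi_0(\Omega)$. Otherwise $v-Ze_i\in E_\pi$ for some $v\in\Omega$. By \eqref{eq:polar}, the rational function $v_j-\lambda^{\deg\pi-1}/\pi$ then has no finite poles, so it is a polynomial. But $\deg v_j<b_j\leq-1$, so its degree is exactly $-1$. This proves the claim.

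Choose $u_1,\dots,u_m\in\Omega$ whose images form a basis of $\Phi_0(\Omega)$. The vectors
\[
\Phi(\xi)u_1,\ \dots,\ \Phi(\xi)u_m,\ (\Phi_1+\xi\Phi_2)e_i
\]
depend polynomially on $\xi$ and are linearly independent at $\xi=0$. As $\FF$ is infinite, they are independent for some $\xi\neq0$, and then they all belong to $\Phi(\xi)(\Omega)$. Hence $\dim\Gamma(E^\xi)<\dim\Gamma(E)$, again contradicting minimality.
\end{proof}

\section{Pencils congruent to block Kronecker pencils associated with odd grades}\label{sec:odd}

Throughout this section $n,s\geq1$ and $d=2s+1$. We first recall the family under study.

\begin{definition}[{\cite[Section 4]{FPS}}]
A \emph{symmetric block Kronecker pencil of type $(n,s)$} is a pencil
\begin{equation}\label{eq:BK}
\left[\begin{array}{c|c}M(\lambda)&L_s(\lambda)^T\otimes I_n\\\hline L_s(\lambda)\otimes I_n&0\end{array}\right],
\end{equation}
where $M(\lambda)$ is a symmetric pencil. It is \emph{associated with} the polynomial $P=(\Lambda_s^T\otimes I_n)M(\Lambda_s\otimes I_n)$ of grade $d$.
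\end{definition}

Every polynomial \eqref{eq:poly} of grade $d$ arises in this way, for instance from $M=\diag(\lambda P_d+P_{d-1},\dots,\lambda P_1+P_0)$. The minimal indices of \eqref{eq:BK} are those of $P$ increased by $s$ \cite[Lemma 3.3]{FPS}. We also need a version of the linearization property that respects congruence.

\begin{lemma}\label{lem:unimodular}
The pencil \eqref{eq:BK} is congruent over $\FF[\lambda]$ to $P(\lambda)\oplus H_{sn}$.
\end{lemma}

\begin{proof}
The first $s$ columns of $L_s$ form a unimodular matrix $C$. Let $Y$ be $C^{-1}$ with a zero row appended. Then $U=[\Lambda_s\ \ Y]$ is unimodular and $L_sU=[0\ \ I_s]$. Congruence by $\diag(U\otimes I_n,I_{sn})$ turns \eqref{eq:BK} into
\[
\begin{bmatrix}P&X_1&0\\X_1^T&X_2&I_{sn}\\0&I_{sn}&0\end{bmatrix}.
\]
Since $2$ is invertible, $X_1$ and $X_2$ can be eliminated by congruence using the last block row and column.
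\end{proof}

\subsection{The congruence criterion}

We can now answer the question of Section \ref{sec:intro} for regular and singular pencils.

\begin{theorem}\label{thm:odd}
Let $\LL(\lambda)=\lambda B+A$ be a symmetric $nd\times nd$ pencil with nullity $r$. Assume one of the following:
\begin{itemize}
\item[\rm(H1)] $\FF$ is infinite and $r\neq n-2$;
\item[\rm(H2)] $|\FF|>3$, and $\ind(\LL(x))>sn$ for some $x\in\FF\cup\{\infty\}$ that is not an eigenvalue.
\end{itemize}
Then $\LL$ is congruent over $\FF$ to a symmetric block Kronecker pencil of type $(n,s)$ if and only if $\omega(\LL)\geq sn$ and all minimal indices of $\LL$ are at least $s$. These two conditions are necessary even without {\rm(H1)} or {\rm(H2)}.
\end{theorem}

\begin{proof}
Every value of $L_s\otimes I_n$, including the one at infinity, has full row rank. Hence, for every value of \eqref{eq:BK}, the last $sn$ coordinate vectors span a totally isotropic subspace that meets the kernel trivially. Together with the shift of the minimal indices, this proves necessity.

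For sufficiency, we may replace $B,A$ by two independent linear combinations of them. This preserves $\omega$ and the minimal indices. It also preserves the property of being congruent to a pencil \eqref{eq:BK}, because it turns $L_s$ into a strictly equivalent pencil. So we assume that $\infty$ is not an eigenvalue and, under (H2), that $\ind(B)>sn$.

Decompose $\LL$ as in Theorem \ref{thm:Kronecker}. The regular part $R$ has a nonsingular leading coefficient $B_R$. Write $\epsilon_j=s+\eta_j$, $\kappa:=\sum\epsilon_j$ and $\rho:=n-r$. The size of $R$ is
\begin{equation}\label{eq:size}
m=nd-\sum_j(2\epsilon_j+1)=\rho d-2\sum_j\eta_j ,
\end{equation}
so $\rho\geq0$. If $\rho=0$, then $m=0$ and all $\epsilon_j=s$, and $\LL$ is congruent to \eqref{eq:BK} with $M=0$. Assume now that $\rho\geq1$.

The $j$th singular block is congruent over $\FF[\lambda]$ to $0_1\oplus H_{\epsilon_j}$, by Lemma \ref{lem:unimodular}. Thus $\LL\cong_{\FF[\lambda]}S\oplus0_r$, where $S:=R\oplus H_\kappa$ has size $2sn+\rho$ and $\omega_0(S)\geq sn$. Similarly, $B\cong_\FF B_R\oplus H_\kappa\oplus0_r$. Hence $B_R\oplus H_\kappa\cong_\FF H_{sn}\oplus D$ for a nonsingular $D$ of size $\rho$, which is isotropic under (H2). By Lemma \ref{lem:local}(b) we have $\lambda^{-1}R\cong_{\OO_\infty}B_R$. Since $d$ is odd,
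\[
S\cong_{\KK_\infty}\lambda(B_R\oplus H_\kappa)\cong_{\KK_\infty}H_{sn}\oplus\lambda^dD .
\]
Finally, $\deg\det S=m\leq\rho d$.

Theorem \ref{thm:balance} now provides $Q\sim S$ and $b_i\geq0$. By \eqref{eq:weights} and \eqref{eq:size}, $\sum b_i=\sum\eta_j$. As in the unstructured construction of \cite{DDV}, we introduce the minimal indices through a minimal basis. Take $N$ from Theorem \ref{thm:dual}, or $N=I_n$ if $r=0$, and set
\[
P:=N^TQN .
\]
This symmetric $n\times n$ polynomial has degree at most $d$ by \eqref{eq:weights}, and its minimal indices are the $\eta_j$. Moreover $P\cong_{\FF[\lambda]}Q\oplus0_r$, because $N$ can be completed to a unimodular matrix.

Let $\LL'$ be a pencil \eqref{eq:BK} associated with $P$. Its minimal indices are the $\epsilon_j$. So its decomposition in Theorem \ref{thm:Kronecker} has the same singular blocks as that of $\LL$, and a regular part $R'$ of size $m$. By Lemma \ref{lem:unimodular},
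\[
R'\oplus H_\kappa\oplus0_r\ \cong_{\FF[\lambda]}\ \LL'\ \cong_{\FF[\lambda]}\ Q\oplus H_{sn}\oplus0_r .
\]
Passing to the quotients by the kernels gives $R'\oplus H_\kappa\cong_{\FF[\lambda]}Q\oplus H_{sn}$. Therefore $R'\sim Q\sim S\sim R$. Lemma \ref{lem:linking} yields $R'\cong_\FF R$, and so $\LL'\cong_\FF\LL$.
\end{proof}

The next example shows that the condition $r\neq n-2$ cannot be removed from (H1).

\begin{example}\label{ex:Fermat}
Let $\FF=\QQ$ and $f=\lambda^3-\lambda$. Let $\LL_0$ be a symmetric block Kronecker pencil of type $(1,2)$ associated with $-(\lambda-2)f$. The $6\times6$ pencil $\LL=(\lambda-2)\oplus\LL_0$ is regular, and $\omega(\LL)\geq\omega(\LL_0)\geq2$. We show that it is not congruent to a symmetric block Kronecker pencil of type $(2,1)$.

If it were, Lemma \ref{lem:unimodular} would give a symmetric $2\times2$ polynomial $P$ of grade $3$ with
\begin{equation}\label{eq:Fermat}
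P\oplus H_2\cong_{\QQ[\lambda]}(\lambda-2)\diag(1,-f)\oplus H_2 .
\end{equation}
Comparing ranks at $\lambda=2$, we get $P=(\lambda-2)\left[\begin{smallmatrix}a&b\\b&c\end{smallmatrix}\right]$ with $a,b,c$ of degree at most two. Comparing determinants, we may assume after a constant congruence that $b^2-ac=f$.

The coefficient of $\lambda^2$ in $\left[\begin{smallmatrix}a&b\\b&c\end{smallmatrix}\right]$ has rank one. After a constant congruence of determinant one, $a$ and $b$ have degree at most one, and then $a=\alpha(\lambda-x_0)$ with $\alpha\neq0$. Another such congruence makes $b$ constant. Now $b^2=x_0^3-x_0$. By a classical theorem of Fermat, all rational solutions of this equation have $b=0$. So $x_0$ is a root of $f$, and $c$ vanishes at the other two roots $x_1,x_2$.

Evaluating \eqref{eq:Fermat} at $x_1$ and $x_2$ and cancelling, we find that $\alpha(x_1-x_0)$ and $\alpha(x_2-x_0)$ are rational squares. Hence so is $(x_1-x_0)(x_2-x_0)=f'(x_0)\in\{-1,2\}$, which is absurd.
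\end{example}

\subsection{Simple eigenvalues, $p$-adic fields, and finite fields}

For pencils with simple eigenvalues only one Witt index matters. In particular, the zero block of \eqref{eq:BK} is then the only obstruction.

\begin{corollary}\label{cor:simple}
Let $\FF$ be infinite, let $n\neq2$, and let $\LL=\lambda B+A$ be a symmetric $nd\times nd$ pencil with simple eigenvalues. The following statements are equivalent.
\begin{itemize}
\item[\rm(a)] $\LL$ is congruent to a symmetric block Kronecker pencil of type $(n,s)$.
\item[\rm(b)] $A$ and $B$ have a common totally isotropic subspace of dimension $sn$.
\item[\rm(c)] $\ind_\KK(\LL)\geq sn$.
\end{itemize}
\end{corollary}

\begin{proof}
Clearly (a) implies (b), and (b) implies (c). If (c) holds, apply Lemma \ref{lem:local}(c) to $\LL$ at each $\pi$ and to $\lambda^{-1}\LL$ at infinity. This gives $\omega(\LL)\geq sn$, and Theorem \ref{thm:odd} gives (a).
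\end{proof}

\begin{example}\label{ex:small}
The pencils $\diag(\lambda-1,-2\lambda,\lambda+1)$ and $\diag(\lambda-1,-\lambda,\lambda+1)$ are strictly equivalent over $\QQ$ and congruent over $\mathbb R$. The first has the isotropic vector $(1,1,1)^T$, so it is congruent over $\QQ$ to a symmetric block Kronecker pencil of type $(1,1)$. The second is not, since a constant isotropic vector would satisfy $v_1^2=v_3^2$ and $v_2^2=2v_1^2$.
\end{example}

Over a $p$-adic field the obstruction disappears at a block size that depends neither on the field nor on the grade. The arithmetic input is the theorem that, for such a field $\FF$, every quadratic form of dimension greater than eight over $\FF(\lambda)$ is isotropic. It is due to Parimala and Suresh \cite{PS} for odd $p$ and to Leep \cite{Leep} in general. Consequences for linear spaces on two quadrics appear in \cite[Corollary 3.5]{JS}.

\begin{theorem}\label{thm:padic}
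Let $\FF$ be a finite extension of $\QQ_p$. All symmetric $nd\times nd$ pencils with simple eigenvalues are congruent to symmetric block Kronecker pencils of type $(n,s)$ if and only if $n\geq7$. For $n\leq6$, a nonempty open set of symmetric pencils has no such form.
\end{theorem}

\begin{proof}
The anisotropic part of such a pencil $\LL$ over $\KK$ has dimension $nd-2\ind_\KK(\LL)$. This number is at most eight and has the parity of $n$. For $n\geq7$ it is therefore at most $n$, and Corollary \ref{cor:simple} applies.

Let $n\leq6$, and let $C$ be an anisotropic diagonal $4\times4$ matrix over $\FF$ \cite[Chapter VI]{Lam}. The pencil $C\oplus\lambda C$ is anisotropic over $\KK$, since on nonzero vectors its two summands take values of even and of odd degree, respectively. Let $\LL_0$ be its leading principal submatrix of order $n+2$. Then $\LL_0\oplus H_{sn-1}$ is a regular pencil of size $nd$ with index $sn-1$ over $\KK$. So its coefficients have no common totally isotropic subspace of dimension $sn$.

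The pairs of symmetric matrices that do have such a subspace form a closed set, because the Grassmannian over $\FF$ is compact. Its complement is the required open set. It contains pencils with simple eigenvalues, since these are dense.
\end{proof}

\begin{remark}
Let $n=5$ or $n=6$ in Theorem \ref{thm:padic}. Every value of a pencil with simple eigenvalues over a finite extension of $\FF$ has corank at most one and an anisotropic part of dimension at most four. So it has index at least $sn$. Thus the obstruction is invisible at all algebraic points, and transcendental points cannot be omitted from the definition of $\omega$.
\end{remark}

Over finite fields, hypothesis (H2) gives the following result.

\begin{corollary}\label{cor:finite}
Let $\FF$ be finite with $|\FF|>3$, and let $n\geq3$. Let $\LL=\lambda B+A$ be a symmetric $nd\times nd$ pencil with $B$ nonsingular and all geometric multiplicities smaller than $n$. Then $\LL$ is congruent to a symmetric block Kronecker pencil of type $(n,s)$.
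\end{corollary}

\begin{proof}
Anisotropic forms have dimension at most two over finite fields and at most four over $\KK$ \cite{Lam}. The first bound gives $\ind(B)>sn$. It also gives $\ind(\LL\bmod\pi)\geq sn$, since $\LL\bmod\pi$ has rank at least $2sn+1$. The second bound and parity give $\ind_\KK(\LL)\geq sn$. Now apply Theorem \ref{thm:odd}.
\end{proof}

\section{Pencils congruent to modified block Kronecker pencils associated with even degrees}\label{sec:even}

We now turn to $d=2t\geq2$. Here the leading coefficient of the polynomial enters the criterion.

\begin{definition}[{\cite[Section 5]{FPS}}]
Let $P(\lambda)$ be as in \eqref{eq:poly} with $P_d$ nonsingular. A \emph{modified symmetric block Kronecker pencil} associated with $P$ is a symmetric pencil
\begin{equation}\label{eq:MBK}
\left[\begin{array}{c|c|c}-P_d&M_{12}(\lambda)&0\\\hline M_{12}(\lambda)^T&M_{22}(\lambda)&L_{t-1}(\lambda)^T\otimes I_n\\\hline0&L_{t-1}(\lambda)\otimes I_n&0\end{array}\right]
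\end{equation}
such that
\[
M_{12}(\Lambda_{t-1}\otimes I_n)=\lambda^tP_d,\qquad(\Lambda_{t-1}^T\otimes I_n)M_{22}(\Lambda_{t-1}\otimes I_n)=P-\lambda^dP_d .
\]
The last block row and column are absent when $t=1$.
\end{definition}

Such a pencil exists for every such $P$. The reduction in the proof of Lemma \ref{lem:unimodular}, applied to the last two block rows and columns, shows that \eqref{eq:MBK} is congruent over $\FF[\lambda]$ to
\begin{equation}\label{eq:MBKred}
\begin{bmatrix}-P_d&\lambda^tP_d\\\lambda^tP_d&P-\lambda^dP_d\end{bmatrix}\oplus H_{(t-1)n}\ \cong_{\FF[\lambda]}\ (-P_d)\oplus P\oplus H_{(t-1)n}.
\end{equation}

\begin{theorem}\label{thm:even}
Let $D\in\FF^{n\times n}$ be symmetric and nonsingular. Assume that $\FF$ is infinite and $n\neq2$, or that $|\FF|>3$ and $D$ is isotropic. A symmetric $nd\times nd$ pencil $\LL=\lambda B+A$ is congruent over $\FF$ to a pencil \eqref{eq:MBK} with $P_d=D$ if and only if
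\[
B\cong_\FF H_{tn}\qquad\text{and}\qquad\omega_0(\LL\oplus D)\geq tn .
\]
\end{theorem}

\begin{proof}
Let $\LL$ be the pencil \eqref{eq:MBK} with $P_d=D$. By \eqref{eq:MBKred}, its determinant has degree $nd$, so $B$ is nonsingular. The first and third block rows and columns of $B$ form a zero submatrix of order $tn$. Hence $B\cong_\FF H_{tn}$. Since $(-D)\oplus D\cong_\FF H_n$, we also have $\LL\oplus D\cong_{\FF[\lambda]}P\oplus H_{tn}$. This proves necessity.

Conversely, put $S:=\LL\oplus D$. Lemma \ref{lem:local}(b) gives $\LL\cong_{\KK_\infty}\lambda B\cong_{\KK_\infty}H_{tn}$. As $d$ is even, $S\cong_{\KK_\infty}H_{tn}\oplus\lambda^dD$. Also $\deg\det S=nd$. So Theorem \ref{thm:balance} applies with $\rho=n$, and \eqref{eq:weights} forces all $b_i=0$. After a constant congruence we obtain a symmetric polynomial $P\sim S\sim\LL$ of degree $d$ with leading coefficient $D$. By \eqref{eq:MBKred}, a pencil $\LL'$ of the form \eqref{eq:MBK} associated with $P$ satisfies $\LL'\sim P\sim\LL$. Lemma \ref{lem:linking} gives $\LL'\cong_\FF\LL$.
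\end{proof}

\section{Rational parametrization of the zero blocks}\label{sec:param}

In this section we show how one reduction to block Kronecker form produces a dense family of them. Let $\LL=\lambda B+A$ be a symmetric pencil of size $m=2k+\rho$ with simple eigenvalues, where $k\geq1$ and $\rho\geq3$. Let $\mathcal F_k$ be the variety of $k$-dimensional subspaces that are totally isotropic for both $A$ and $B$. It is the Fano scheme of projective $(k-1)$-planes on a smooth intersection of two quadrics, and $\rho\geq3$ says that these planes are not maximal. The variety $\mathcal F_k$ is smooth and geometrically irreducible of dimension $k(\rho-1)$; see \cite{Reid} and \cite[Lemma 2.1]{JS}.

\begin{theorem}\label{thm:unirational}
Let $\FF$ be any field of characteristic different from two. Let $\LL$ be a symmetric pencil of size at least $2k+3$ with simple eigenvalues, where $k\geq1$. If $\mathcal F_k$ has a point over $\FF$, then it is unirational over $\FF$, that is, there is a dominant rational map over $\FF$ from an affine space to $\mathcal F_k$.
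\end{theorem}

The cases $k\leq2$ and $\FF=\mathbb R$ are known; see \cite[Theorem 1.4]{JS} and the references there. Ji and Suzuki, extending work of Reid, describe a general point of $\mathcal F_k$ by $k$ points of a quadric fibration. Our proof extends this description to any number $e\geq k$ of points, and then shows that sets of $e$ points can be parametrized for suitable large $e$.

We first work over $\overline\FF$. Let $W\in\mathcal F_k$. The determinant argument in the proof of Lemma \ref{lem:local}(c) shows that $W$ contains no eigenvector of $\LL$, for a finite or an infinite eigenvalue. If $x\in\overline\FF$ is not an eigenvalue, let $W^{\perp_x}$ be the orthogonal complement of $W$ for $\LL(x)$. A \emph{node} for $W$ is a pair $(x,w)$ with such an $x$ and with
\[
w\in W^{\perp_x},\qquad w^T\LL(x)w=0 .
\]
The nodes form a hypersurface in a vector bundle over an open subset of the line. All its fibers are quadrics of rank $\rho\geq3$, so it is an irreducible variety $\mathcal N_W$.

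Let $\mathbf z=((x_1,w_1),\dots,(x_e,w_e))$ be a tuple of nodes with distinct $x_j$. For $(u,c)\in W\oplus\overline\FF^{\,e}$ put $p(u,c):=u+\sum c_jw_j$. Linear interpolation gives
\begin{equation}\label{eq:nodes}
p(u,c)^T\LL(\lambda)\,p(u,c)=2\sum_{j=1}^e(\lambda-x_j)\,c_j\,\ell_j(u,c),
\end{equation}
where
\begin{equation}\label{eq:ell}
\ell_j(u,c):=u^TBw_j+\tfrac12c_j\,w_j^TBw_j+\sum_{i\neq j}c_i\,\frac{w_i^T\LL(x_i)w_j}{x_i-x_j}.
\end{equation}
Since the $x_j$ are distinct, \eqref{eq:nodes} determines the linear forms $\ell_j$ uniquely.

Call $\mathbf z$ \emph{good} if the $\ell_j$ are linearly independent and $p$ is injective on their common kernel. The image of this kernel under $p$ is then a point $\varphi_W(\mathbf z)\in\mathcal F_k$, by \eqref{eq:nodes}. The good tuples form an open subset of $\mathcal N_W^e$, and $\varphi_W$ is a morphism on it. Neither goodness nor $\varphi_W$ depends on the order of the nodes. Nor do they change when vectors of $W$ are added to the $w_j$, since this is a change of the variable $u$ in \eqref{eq:nodes}.

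\begin{lemma}\label{lem:dense}
For every $W\in\mathcal F_k$ and every $e\geq k$, the images under $\varphi_W$ of the good $e$-tuples are dense in $\mathcal F_k$.
\end{lemma}

\begin{proof}
We first show that for $0\neq u\in W$ there are nodes $(x,w)$ with $u^TBw\neq0$ and with $x$ outside any given finite set. The space $W^{\perp_x}$ is spanned by its isotropic vectors. So otherwise $y(\lambda):=\LL(\lambda)^{-1}Bu$ would take values in $(W^{\perp_x})^{\perp_x}=W$ for almost all $x$. At a finite pole, the leading Laurent coefficient of $y$ would be an eigenvector in $W$. If $y$ were a nonzero polynomial, its leading coefficient would lie in $W\cap\ker B$. If $y=0$, then $u\in W\cap\ker B$. All three cases are impossible.

Let $e=k$. By the previous paragraph, we can choose nodes with distinct $x_j$ such that the forms $u\mapsto u^TBw_j$ are independent on $W$. Then the $\ell_j$ are independent, and their common kernel is parametrized by $c$. For $u'\in W$,
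\[
u'^T\LL(\lambda)\,p(u,c)=\sum_j(\lambda-x_j)\,c_j\,u'^TBw_j .
\]
Hence $p$ is injective and the tuple is good. Moreover, for $W'=\varphi_W(\mathbf z)$, the $k\times k$ pencil by which $\LL$ pairs $W$ with $W'$ has $k$ distinct finite eigenvalues, none of them an eigenvalue of $\LL$.

The subspaces $W'$ with this last property therefore form a nonempty open subset of $\mathcal F_k$. For any of them, the eigenvalues $x_j$ and eigenvectors $w_j\in W'$ of the pairing are nodes for $W$, and the $w_j$ form a basis of $W'$. The forms \eqref{eq:ell} reduce to the independent forms $u^TBw_j$, so $\varphi_W(\mathbf z)=W'$. This proves the case $e=k$.

Let $e>k$, and assume the lemma for $e-1$ and all $W$. Choose a node $(x_1,w_1)$ such that $u\mapsto u^TBw_1$ is nonzero on $W$. On $U:=W\oplus\overline\FF w_1$ the quadratic form of $\LL$ is $2(\lambda-x_1)c_1\ell_1$, with $c_1$ and $\ell_1$ independent. Put $W_1:=\ker\ell_1\in\mathcal F_k$.

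Let $(x,w)$ be a node for $W_1$ with $x\neq x_1$. A vector of $U\setminus W_1$ is not orthogonal to $W_1$ for $\LL(x)$. So, by adding a vector of $W_1$, we can make $w$ orthogonal to all of $U$. Then $(x,w)$ is also a node for $W$.

Normalize in this way a good tuple $\mathbf z'=((x_j,w_j))_{j=2}^e$ for $W_1$ that avoids $x_1$, and put $\mathbf z:=((x_1,w_1),\mathbf z')$. For $j\geq2$ we have $w_j^T\LL(x_j)w_1=0$, and hence $w_1^T\LL(x_1)w_j=(x_1-x_j)w_1^TBw_j$. By \eqref{eq:ell}, the first form of $\mathbf z$ is $\ell_1$, and the others restrict on its kernel $W_1\oplus\overline\FF^{\,e-1}$ to the forms of $\mathbf z'$. So $\mathbf z$ is good and $\varphi_W(\mathbf z)=\varphi_{W_1}(\mathbf z')$. Since the tuples avoiding $x_1$ are dense among the good tuples for $W_1$, the induction is complete.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:unirational}]
Let $W$ be defined over $\FF$. In the orthogonal complement of $W\otimes\KK$ for $\LL(\lambda)$, choose a complement to $W\otimes\KK$. The restriction $q$ of $\LL$ to it is nonsingular of dimension $\rho$. Choose an orthogonal basis $h_1,\dots,h_\rho$ such that
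\[
q(h_i,h_i)=\gamma a_i\quad(i=1,2,3),
\]
where $\gamma\in\KK$ and $a_1,a_2,a_3$ are pairwise coprime polynomials. To achieve this, make the $a_i$ squarefree. Whenever a prime divides at least two of them, multiply all three by it and remove the square factors, adjusting $\gamma$ and the $h_i$. Order them so that $\delta:=\deg a_1$ is the largest degree.

Fix $\mu\geq\max\{2\delta,k\}$ and put $e:=4\mu+\delta$. For $v=v_1h_1+v_2h_2+v_3h_3$ with polynomials $v_i$ of degree at most $2\mu$, let
\[
a_v:=a_1v_1^2+a_2v_2^2+a_3v_3^2 .
\]
We claim that $v\mapsto a_v$ is dominant onto the space of polynomials of degree at most $e$. This can be checked over $\overline\FF$, where we translate $\lambda$ so that $a_2(0)\neq0$. At $(v_1,v_2,v_3)=(\lambda^{2\mu},1,\lambda^\mu)$, the image of the differential is spanned by
\[
a_2\lambda^j\ (0\leq j\leq2\mu),\qquad a_3\lambda^j\ (\mu\leq j\leq3\mu),\qquad a_1\lambda^j\ (2\mu\leq j\leq4\mu).
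\]
A B\'ezout identity for $a_2,a_3$ shows that this image contains $\lambda^j$ for $\mu\leq j\leq\mu+\delta$. The multiples of $a_3$, followed by those of $a_1$, give successively all higher monomials up to $\lambda^e$. The multiples of $a_2$ then give $\lambda^{\mu-1},\dots,1$. So the differential is surjective, which proves the claim.

Next, let $y=\sum_{i=1}^\rho y_ih_i$ with polynomials $y_i$ of degree less than $e$, and put
\[
w:=q(y,y)\,v-2q(v,y)\,y,\qquad\text{so that}\qquad q(w,w)=q(y,y)^2\gamma a_v .
\]
For $v$ in a nonempty open set, $a_v$ has $e$ distinct roots $x_j$ that avoid the eigenvalues of $\LL$, the poles of the $h_i$, and the zeros and poles of $\gamma$ and of the $q(h_i,h_i)$. Then $\mathbf z(v,y):=((x_j,w(x_j)))_{j=1}^e$ is a tuple of nodes. The vectors $h_i(x_j)$ span a complement to $W$ in $W^{\perp_{x_j}}$, and $v(x_j)\neq0$ because $x_j$ is a simple root.

For fixed $v$, the values $y(x_j)$ can be prescribed independently in these complements, by interpolation. Let $w_j$ be an isotropic vector in the $j$th complement that is not orthogonal to $v(x_j)$. Taking for $y(x_j)$ a suitable multiple of $w_j$ over $\overline\FF$ gives $w(x_j)=w_j$. Together with the claim, this shows that the tuples $\mathbf z(v,y)$, taken in all orders and modified by vectors of $W$, are dense in $\mathcal N_W^e$. By Lemma \ref{lem:dense}, $\mathbf z(v,y)$ is good on a nonempty open set of pairs $(v,y)$, and the points $\varphi_W(\mathbf z(v,y))$ are dense in $\mathcal F_k$.

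Finally, $\varphi_W(\mathbf z(v,y))$ is given by rational expressions over $\FF$ in the coefficients of $v,y$ and the roots of $a_v$. These roots are distinct, and their order does not affect the result. By Galois descent, it is a rational function over $\FF$ of the coefficients alone. This is the required dominant map.
\end{proof}

For block Kronecker pencils, Theorem \ref{thm:unirational} has the following consequence.

\begin{corollary}
Let $\FF$ be infinite and $n\geq3$. Let $\LL$ have simple eigenvalues and be congruent to a symmetric block Kronecker pencil of type $(n,s)$. Consider all nonsingular matrices $G$ over $\FF$ such that $G^T\LL G$ has the form \eqref{eq:BK}. The spans of their last $sn$ columns are Zariski dense in the variety $\mathcal F_{sn}$, which has dimension $sn(n-1)$.
\end{corollary}

\begin{proof}
A point $W$ of $\mathcal F_{sn}$ over $\FF$ is such a span if and only if the $sn\times(s+1)n$ pencil pairing $W$ with $\FF^{n(2s+1)}/W$ is strictly equivalent to $L_s\otimes I_n$. This pencil has at least $n$ right minimal indices. By the Kronecker form, the condition therefore means that it has no nonzero polynomial null vector of degree less than $s$. This defines an open subset of $\mathcal F_{sn}$, which is nonempty by hypothesis. Its points over $\FF$ are dense by Theorem \ref{thm:unirational}, since $\FF$ is infinite.
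\end{proof}

\section{Conclusions}\label{sec:concl}

Over infinite fields of characteristic different from two, we have characterized the symmetric pencils that are congruent to the block Kronecker pencils of \cite{FPS}, except when the nullity is $n-2$. The criterion consists of a bound on the minimal indices and a bound on the Witt indices of the values of the pencil. A corresponding result holds for the modified pencils when $n\neq2$. For odd grades and simple eigenvalues, the obstruction vanishes over $p$-adic fields exactly from block size seven onwards. For simple eigenvalues and $n\geq3$, a single zero block of order $sn$ leads to a dominant rational family of such blocks.

When the isotropy hypotheses of Theorems \ref{thm:odd} and \ref{thm:even} fail, we have not obtained a criterion for nullity $n-2$ or for finite fields. The field with three elements is also not covered by these two theorems. Example \ref{ex:Fermat} indicates that a criterion for nullity $n-2$ must take into account the rational points of elliptic curves or of more general Jacobians.

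\begin{thebibliography}{99}

\bibitem{Amer} M. Amer, \emph{Quadratische Formen \"uber Funktionenk\"orpern}, Dissertation, Universit\"at Mainz, 1976.

\bibitem{BM} L. Batzke, C. Mehl, On the inverse eigenvalue problem for $T$-alternating and $T$-palindromic matrix polynomials, Linear Algebra Appl. 452 (2014) 172--191.

\bibitem{BF} M. Borodzik, S. Friedl, The unknotting number and classical invariants II, Glasg. Math. J. 56 (2014) 657--680.

\bibitem{BMPSV} M. I. Bueno, M. Martin, J. P\'erez, A. Song, I. Viviano, Explicit block-structures for block-symmetric Fiedler-like pencils, arXiv:1711.06300.

\bibitem{DDMV} F. De Ter\'an, F. M. Dopico, D. S. Mackey, P. Van Dooren, Polynomial zigzag matrices, dual minimal bases, and the realization of completely singular polynomials, Linear Algebra Appl. 488 (2016) 460--504.

\bibitem{DDV} F. De Ter\'an, F. M. Dopico, P. Van Dooren, Matrix polynomials with completely prescribed eigenstructure, SIAM J. Matrix Anal. Appl. 36 (2015) 302--328.

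\bibitem{DLPV} F. M. Dopico, P. W. Lawrence, J. P\'erez, P. Van Dooren, Block Kronecker linearizations of matrix polynomials and their backward errors, Numer. Math. 140 (2018) 373--426.

\bibitem{DPV} F. M. Dopico, J. P\'erez, P. Van Dooren, Structured backward error analysis of linearized structured polynomial eigenvalue problems, Math. Comp. 88 (2019) 1189--1228.

\bibitem{Eichler} M. Eichler, \emph{Quadratische Formen und orthogonale Gruppen}, Springer, 1952.

\bibitem{FPS} H. Fa\ss bender, J. P\'erez, N. Shayanfar, Symmetric and skew-symmetric block-Kronecker linearizations, arXiv:1606.01766.

\bibitem{HM} M. Hazewinkel, C. F. Martin, A short elementary proof of Grothendieck's theorem on algebraic vectorbundles over the projective line, J. Pure Appl. Algebra 25 (1982) 207--211.

\bibitem{JS} L. Ji, F. Suzuki, Arithmetic and birational properties of linear spaces on intersections of two quadrics, arXiv:2402.18857.

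\bibitem{Kneser} M. Kneser, Klassenzahlen definiter quadratischer Formen, Arch. Math. 8 (1957) 241--250.

\bibitem{Kuz} A. Kuznetsov, Quadric bundles and hyperbolic equivalence, arXiv:2108.01546.

\bibitem{Lam} T. Y. Lam, \emph{Introduction to Quadratic Forms over Fields}, American Mathematical Society, 2005.

\bibitem{Leep} D. B. Leep, The $u$-invariant of $p$-adic function fields, J. Reine Angew. Math. 679 (2013) 65--73.

\bibitem{OMeara} O. T. O'Meara, \emph{Introduction to Quadratic Forms}, Springer, 1963.

\bibitem{PS} R. Parimala, V. Suresh, The $u$-invariant of the function fields of $p$-adic curves, Ann. of Math. 172 (2010) 1391--1405.

\bibitem{Reid} M. Reid, \emph{The complete intersection of two or more quadrics}, Ph.D. thesis, University of Cambridge, 1972.

\bibitem{Waterhouse} W. C. Waterhouse, Pairs of quadratic forms, Invent. Math. 37 (1976) 157--164.

\end{thebibliography}

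\end{document}
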